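# On virtual network functions placement and routing with simple paths: A near-optimal placement and the overload it requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Virtual Network Function placement and routing problem, a minimum number of service instances must be located so that every demand meets one of them on a simple path, within link and service capacities. We determine, up to polylogarithmic factors, the overload with which a near-optimal placement can be computed. We consider one service type, uniform capacities, and symmetric networks with $n$ nodes and maximum degree $\Delta$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm opens at most $1+\varepsilon$ times the optimal number of instances and routes every demand unsplit on a simple path. It exceeds link capacities by a factor $O(\log^6 n)$ and service capacities by a factor $O(\Delta\log^3 n)$. Unless NP = RP, both overloads are necessary. No constant factor on the number of instances can be guaranteed with link overload $o(\log n)$, even with uncapacitated services and bounded degree. For small $\varepsilon$, the factor $1+\varepsilon$ cannot be guaranteed with service overload $o(\Delta)$.

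*Keywords:* Virtual Network Functions, Location, Network routing, Simple paths, Approximation algorithms

## 1. Introduction

When services such as firewalls are implemented in software, an operator can install them on any node with computing resources. Each installed copy, called an instance of a Virtual Network Function (VNF), has a cost, so few copies are desirable. With few copies, however, traffic must make detours, and detours consume bandwidth. Location and routing must therefore be decided together.

Addis, Carello and Gao [1] isolate a basic version of this problem, denoted VNF-PR$_{\rm SP}$. There is one service, links and instances are capacitated, and every demand must be served on a simple path. They compare two integer formulations and find that instances with tight link capacities are the most difficult ones. Here we ask how close to the optimum a polynomial-time method can get.

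### 1.1. Routing models: walks vs simple paths

If walks are allowed, a demand can go to an instance, come back and continue to its destination. Reaching the instances is then a single-commodity flow problem.

Simple paths behave differently. Join $m$ disjoint triangles to a common node by one link each, and put a demand inside each triangle. With ample capacities, one instance suffices for walks, whereas simple paths need $m$. Obstructions of this kind are described in [1] through articulation points. With link capacities, a node can also act as an articulation point because the routes around it are too narrow, or are needed by other demands.

### 1.2. A short review of known guarantees

VNF-PR$_{\rm SP}$ is NP-hard [2], and variants of it have been treated by integer programming and heuristics [1, 4, 17]. Logarithmic approximations are known for models without link capacities, with fixed paths [20] or bounded detours [16].

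With link capacities, Charikar et al. [10] allow walks and splittable demands. They obtain a factor $O(\delta^{-2}\log n)$ while serving a fraction $1-\delta$ of the demand. They prove logarithmic hardness for directed networks and Vertex Cover hardness for undirected ones. For the single-commodity Simultaneous Source Location problem, Andreev et al. [5] open the optimal number of sources with polylogarithmic link overload.

### 1.3. Some remarks on these results

The rounding of [10] adapts to simple paths, but it opens $\Theta(\log n)$ times too many instances. The method of [5] does not adapt, as the triangles show. We know of no earlier algorithm for simple paths that achieves a constant factor with polylogarithmic overload, and of no logarithmic lower bound on that overload.

### 1.4. Paper contribution

Let OPT be the optimal number of instances when all capacities are respected. An *$(\alpha,\beta,\sigma)$-solution* opens at most $\alpha\,{\rm OPT}$ instances, at most one per node, and serves every demand unsplit on a simple path. It loads each arc by at most $\beta$ times its capacity and each instance by at most $\sigma$ times its capacity. The following results concern feasible instances on symmetric networks with uniform capacities, as defined in Section 2.

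**Theorem 1.** For every $0<\varepsilon\le 1/2$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds with probability at least $3/4$ a
$$\big(1+\varepsilon,\ O(\varepsilon^{-3}\log^6 n),\ O(\varepsilon^{-1}\Delta\log^3 n)\big)\text{-solution.}$$

**Theorem 2.** For every constant $\alpha\ge1$ there are constants $c>0$ and $\Delta_0$ such that, unless NP = RP, no randomized polynomial-time algorithm finds an $(\alpha,c\log n,\infty)$-solution for all large $n$. This holds with unit demands, uncapacitated services and maximum degree at most $\Delta_0$, and even if the algorithm may split demands among simple paths.

**Theorem 3.** There are constants $\varepsilon_0,c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm finds a $(1+\varepsilon_0,\infty,c\Delta)$-solution for all large $\Delta$, even on stars.

The algorithm builds one forest whose edges cannot be cut off by a single node, and opens a separator of this forest. A parity argument then shows that the demands can reach the separator on simple paths.

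Several ingredients come from earlier work. The relaxation and its sampling follow [10]. The forest is related to thin trees [7]. Cutting a tree into pieces and finding short cycles among them is the idea behind the cycle covers of Parter and Yogev [18]. Theorem 2 combines the girth and volume argument of Andrews and Zhang [6] with a random sparsification of the kind used in [13].

Section 2 defines the problem and gives two properties of blocks. Section 3 presents the relaxation. Section 4 proves Theorem 1, with one proof deferred to Appendix A. Section 5 proves Theorems 2 and 3.

## 2. Problem description and properties

The network $G(N,A)$ is *symmetric*: its arcs come in opposite pairs, called *links*. Let $E$ be the set of links, $n=|N|\ge3$ and $L=\log_2 n$. Let $\Delta$ be the largest number of links at a node.

Every arc has capacity $u$, and every node can host one instance of capacity $q$. Demand $k\in D$ has distinct endpoints $o_k,t_k$ and amount $d_k>0$. It must be assigned a simple $o_k$–$t_k$ path and an open node on that path, possibly an endpoint. Feasibility implies $d_k\le\min\{u,q\}$. Services are *uncapacitated* if $q\ge\sum_k d_k$.

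From now on we treat $G$ as undirected. The load of a link is the sum over both directions, so it is at most $2u$ in a feasible solution.

### 2.1. Blocks and parity

A *block* of a graph is a bridge or a maximal biconnected subgraph. Every cycle lies in one block. Deleting the links of a block leaves its nodes in pairwise different components.

**Property 2.1.** Let $P$ be a simple $o$–$t$ path in a graph $H$, and let $B$ be a block of $H$ containing a link of $P$. For every node $s$ of $B$, the graph $H$ contains a simple $o$–$t$ path through $s$.

*Proof.* Assume $s\notin P$. Then $B$ is biconnected and contains at least two nodes of $P$. By Menger's theorem, $B$ has two paths from $s$ to $P$ that share only $s$ and meet $P$ only at their ends. Replace the section of $P$ between these ends by the two paths. ∎

A *realization* of a pair of distinct nodes $\{i,j\}$ is either the link $ij$ or a cycle of $G$ through $i$ and $j$. The next property holds however the subgraphs involved intersect.

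**Property 2.2.** Let $W$ be a forest on $N$, whose edges need not be links, and let $R_h$ be a realization of each $h\in W$. For $l=1,\dots,p$, let $Q_l$ be a connected subgraph of $G$ containing two nodes $a_l,b_l$. Suppose that $W$ together with the edges $a_lb_l$ has all degrees even. Let $H$ be the union of all the $R_h$ and $Q_l$. Then every block of $H$ that contains some $R_h$ contains a link of some $Q_l$.

*Proof.* Let $B$ be a counterexample, and let $W_B=\{h\in W:R_h\subseteq B\}\neq\emptyset$. Delete the links of $B$ from $H$ and contract each remaining component to a point.

Each edge $a_lb_l$ becomes a loop. So does each $h\notin W_B$, since $R_h$ is connected and has no link in $B$. The ends of the edges of $W_B$ are nodes of $B$, so no two of them are identified.

Contraction keeps all degrees even, and loops do not affect parity. Hence $W_B$ has all degrees even, which is impossible for a nonempty forest. ∎

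### 2.2. Results used from the literature

In a weighted graph, the *strength* $\kappa_e$ of an edge $e$ is the largest edge connectivity of an induced subgraph containing $e$. The maximal induced subgraphs of connectivity at least $\tau$, over all $\tau>0$, form a laminar family. We call them *strong components*. They can be computed by repeated minimum cuts.

- **(K1)** *Chernoff bound.* If $X$ is a sum of independent variables in $[0,a]$ and $\mathbb EX\le m$, then $\Pr[|X-\mathbb EX|>\delta m]\le2e^{-\delta^2m/(3a)}$ for $0<\delta\le1$.
- **(K2)** [9] In a graph with at most $n$ nodes and weights $\mu$, the edges inside any nonempty node set $X$ satisfy $\sum_e\mu_e/\kappa_e\le|X|-1$. Moreover, keep each edge independently with probability $p_e=\min\{1,\rho\mu_e/\kappa_e\}$ and give it weight $\mu_e/p_e$. For a suitable $\rho=O(\log n)$, all cuts are preserved within a factor 2 with probability at least $1-n^{-5}$.
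- **(K3)** [8, 15] If multicommodity demands in an undirected graph with at most $n$ nodes satisfy the cut condition, they can be routed fractionally with capacities multiplied by $O(\log n)$.
- **(K4)** [12] A nonnegative vector on the edges of a loopless multigraph is a convex combination of forests if it sums to at most $|X|-1$ inside every nonempty node set $X$.

## 3. Mathematical formulation

Until the last step of the algorithm, we merge demands with the same origin and destination, so that $|D|\le n^2$. We assume $\varepsilon\le1/8$ and prove the factor $1+4\varepsilon$. Rescaling $\varepsilon$ then gives Theorem 1.

Variable $y_i\in[0,1]$ opens node $i$. For each simple $o_k$–$t_k$ path $P$ through $i$, variable $x^k_{iP}\ge0$ is the fraction of demand $k$ that follows $P$ and is served at $i$. Write
$$z_i^k=\sum_Px^k_{iP},\qquad w_i(e)=\sum_kd_k\sum_{P\ni e}x^k_{iP}.$$
The relaxation minimizes $\sum_iy_i$ subject to
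$$\sum_i z_i^k=1,\qquad z_i^k\le y_i,\qquad \sum_kd_kz_i^k\le q\,y_i,\tag{1}$$
$$w_i(e)\le2u\,y_i,\qquad\sum_iw_i(e)\le2u,\tag{2}$$
for all demands, nodes and links. Its value lies between 1 and OPT.

Pricing a path variable asks for a shortest simple $o_k$–$t_k$ path through $i$ under nonnegative link lengths. This is a minimum cost flow problem: send one unit from $i$ to each endpoint, with unit capacities on the other nodes. Hence an optimal solution with polynomial support can be found in polynomial time [14].

### 3.1. Sampling the terminals

**Property 3.1.** For a suitable $M=O(\varepsilon^{-2}L)$, one can compute, with probability at least $19/20$, a set $T\subseteq N$ of *terminals* and values $\bar y,\bar x,\bar z,\bar w$ supported on $T$ such that:

1. $1/M\le\bar y_i\le1$ for $i\in T$, and $\bar y(T)\le(1+\varepsilon){\rm OPT}$;
2. $\bar z_i^k\le\bar y_i$ and $\sum_kd_k\bar z_i^k\le q\bar y_i$;
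3. $1-\varepsilon\le\sum_i\bar z_i^k\le1+\varepsilon$ for every $k$, and $\sum_i\bar w_i(e)\le4u$ for every $e$.

*Proof.* Put each node $i$ in $T$ independently with probability $p_i=\min\{1,My_i\}$. Divide all variables of a selected node by $p_i$, and set the others to zero. This preserves expectations and gives item 2 and the bounds on $\bar y_i$.

A node with $p_i<1$ contributes at most $1/M$ to $\bar y(T)$ and to $\sum_i\bar z_i^k$. By (2), it contributes at most $2u/M$ to the load of a link. Apply (K1) to these $O(n^2)$ sums. ∎

### 3.2. The graph of requests

A *request* $\varphi$ of demand $k=k(\varphi)$ is an unordered pair $\{(i,P),(j,P')\}$ with $i\ne j$ and positive weight
$$\mu_\varphi=d_k\,\bar x^k_{iP}\,\bar x^k_{jP'}.$$
Its *ends* are $i$ and $j$. Both lie in the connected subgraph $P\cup P'$. Since $\sum_j\bar z_j^k\le2$, Property 3.1 gives
$$\sum_\varphi\mu_\varphi\big(\mathbf 1_{e\in P}+\mathbf 1_{e\in P'}\big)\le8u\quad(e\in E),\qquad\sum_{\varphi\text{ with end }i}\mu_\varphi\le2q\bar y_i\quad(i\in T).\tag{3}$$

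Let $\Gamma$ be the graph on $T$ in which edge $ij$ has the total weight of the requests with ends $i,j$. Let $\kappa_{ij}$ be its strength. By (3), the edges of $\Gamma$ can be routed simultaneously in $G$, with amounts equal to their weights, at link load at most $8u$.

## 4. A near-optimal placement

### 4.1. A forest of hops

A *hop* $h$ consists of a pair of distinct nodes, a weight $r_h>0$, and a probability distribution on realizations of the pair. Its load on link $e$ is $r_h$ times the probability that the realization contains $e$.

A flow need not give a single hop, since most of it may cross one node. It always gives a sequence of hops.

**Property 4.1.** Given an acyclic $a$–$b$ flow $g$ of value $r$, one can compute in polynomial time hops of weight $r/(16L)$ that form an $a$–$b$ path and have total load at most $2g(e)$ on each link $e$.

The proof is in Appendix A.

**Property 4.2.** For some $\Lambda=O(L^2)$, one can compute, with probability at least $9/10$, a forest $F$ on $N$ whose edges are hops and such that:

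1. the total load of $F$ on every link is $O(uL)$;
2. for every edge $ij$ of $\Gamma$, the forest contains an $i$–$j$ path whose hops have weight at least $\kappa_{ij}/\Lambda$;
3. every node has degree $O(\Delta L)$ in $F$.

*Proof.* Sample $\Gamma$ as in (K2), obtaining $\Gamma'$. There are fewer than $n$ strong components with at least two nodes, and an edge inside one has the same strength there as in $\Gamma$. We may therefore assume that the conclusion of (K2) holds for $\Gamma$ and for each strong component.

In particular, the strong component of connectivity $\kappa_{ij}$ containing $ij$ stays connected. Its sampled edges have weight at least $\kappa_{ij}/\rho$.

Every cut of $\Gamma'$ is at most twice the corresponding cut of $\Gamma$. By (K3) and (3), the edges of $\Gamma'$ can be routed simultaneously in $G$ at link load $O(uL)$. Compute such flows by linear programming, make each acyclic, and apply Property 4.1 to each. The resulting hops have total load $O(uL)$. For each edge $ij$ of $\Gamma$, they contain an $i$–$j$ path with weights at least $\kappa_{ij}/\Lambda$, where $\Lambda=16L\rho$.

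Next, for each hop $h$ with $r_h\le u$, independently draw a realization and choose in it a path between the ends of $h$. Replace $h$ by the links of this path, each regarded as a hop of weight $r_h$. By (K1), the loads remain $O(uL)$ with high probability.

Let $F$ be a maximum weight spanning forest of all these hops. Item 1 is inherited. Item 2 holds because paths in such a forest maximize the minimum weight.

For item 3, at most $\Delta$ edges of $F$ at a node are links. Each other edge at that node has weight greater than $u$, and so puts load greater than $u$ on the links at the node. By item 1, there are $O(\Delta L)$ such edges. ∎

### 4.2. Location of the instances

Let $\theta=1-2\varepsilon$ and root each tree of $F$. As long as some remaining rooted subtree has $\bar y$-weight greater than $\theta$, choose a deepest such subtree, add its root to $S$, and remove the subtree. We open the nodes of $S$. Then
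$$|S|\le\frac{1+\varepsilon}{1-2\varepsilon}\,{\rm OPT}\le(1+4\varepsilon){\rm OPT},\tag{4}$$
and every component of $F-S$ has weight at most $\theta$.

The *cells* are the components of $F-S$ and the singletons $\{s\}$, $s\in S$. Every cell has weight at most 1, so it contains at most $M$ terminals. Every edge of $F$ between different cells has an end in $S$. A request is *crossing* if its ends lie in different cells.

Call demand $k$ *direct* if $\bar z_s^k>\theta$ for some $s\in S$. Otherwise $\bar z^k(K)\le\theta$ for every cell $K$. Writing $Z=\sum_i\bar z_i^k\ge1-\varepsilon$, the crossing requests of such a demand have total weight
$$\frac{d_k}2\sum_K\bar z^k(K)\big(Z-\bar z^k(K)\big)\ge\frac{d_k}{2}Z(Z-\theta)\ge\frac{\varepsilon d_k}4.\tag{5}$$

### 4.3. Routing of the demands

We prove by duality that $S$ can serve all demands. Fix lengths $\ell_e\ge0$ on the links and prices $\pi_s\ge0$ on $S$. Let $c_k$ be the minimum of $\ell(P)+\pi_s$ over simple $o_k$–$t_k$ paths $P$ and nodes $s\in S\cap P$. Set $c_k=\infty$ if there is no such pair.

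For a hop $h$, let $\ell_h$ be the length of a shortest realization of its two ends. By Property 4.2(1),
$$\sum_{h\in F}r_h\ell_h=O(uL)\,\ell(E).\tag{6}$$

For a cell $K$, let $\hat\pi(K)$ be the total price of the nodes of $S$ that lie in $K$ or are adjacent to $K$ in $F$. For a crossing request $\varphi=\{(i,P),(j,P')\}$ with ends in cells $K,K'$, put
$$a_\varphi=\ell(P)+\ell(P')+\hat\pi(K)+\hat\pi(K').$$
Each $s\in S$ is counted in $\hat\pi(K)$ for $O(\Delta L)$ cells. Thus (3) gives
$$\sum_{\varphi\text{ crossing}}\mu_\varphi a_\varphi\le8u\,\ell(E)+O(\Delta L)\,q\,\pi(S).\tag{7}$$

A set of crossing requests is *acyclic* if its members, viewed as edges between cells, form a forest.

**Property 4.3.** Let $F'$ be a subforest of $F$. Let $\Phi$ be an acyclic set of crossing requests, each with its ends connected in $F'$. Then
$$\sum_{\varphi\in\Phi}c_{k(\varphi)}=O(L^2)\big(a(\Phi)+\ell(F')\big).$$

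*Proof.* The trees of $F'$ can be treated separately, so assume that $F'$ is a tree. Let $m=|\Phi|$, so $m<n$, and let $V=a(\Phi)+\ell(F')$. We show that, if $m\ge1$, some $\varphi\in\Phi$ has $c_{k(\varphi)}=O(L/m)V$. Removing this request and repeating proves the claim, since $\sum_{m<n}1/m=O(L)$.

For $\Psi\subseteq\Phi$, let $W(\Psi)$ be the set of edges of $F'$ that lie on an odd number of the tree paths joining the ends of the requests in $\Psi$.

*Step 1: some nonempty $\Psi$ has $a(\Psi)+\ell(W(\Psi))=O(L/m)V$.*

For $m<8$, take a single request. Otherwise, cut a closed tour of $F'$, of length $2\ell(F')$, into $\lfloor m/4\rfloor$ segments of equal length. Assign every node to a segment that visits it. Two nodes assigned to the same segment are at tree distance at most $16\ell(F')/m$.

At least $m/2$ requests have $a_\varphi\le2a(\Phi)/m$. Viewed as edges between segments, they form a multigraph with at least twice as many edges as nodes. It has a subgraph of minimum degree at least 3, and hence a cycle with $O(L)$ edges, where loops and parallel pairs count as cycles. Let $\Psi$ be the requests of this cycle.

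In each segment on the cycle, join the two request ends that meet there by their tree path. The sum of these paths modulo 2 has the same odd-degree nodes as $W(\Psi)$. Since both are edge sets of a tree, they are equal. Therefore $\ell(W(\Psi))\le16|\Psi|\,\ell(F')/m$, while $a(\Psi)\le2|\Psi|\,a(\Phi)/m$.

*Step 2: some $\varphi\in\Psi$ has $c_{k(\varphi)}\le a(\Psi)+\ell(W(\Psi))$.*

Since $\Psi$ is acyclic and nonempty, some cell $K$ contains exactly one of its request ends. An odd number of edges of $W(\Psi)$ therefore leave $K$. Let $h$ be one of them and let $s\in S$ be an end of $h$. Then $\pi_s\le\hat\pi(K)$.

Let $H$ be the union of the paths $P,P'$ of the requests in $\Psi$ and of shortest realizations of the hops in $W(\Psi)$. The forest $W(\Psi)$ and the requests of $\Psi$ together have all degrees even. By Property 2.2, the block of $H$ containing the realization of $h$ contains a link of one of the two paths of some $\varphi\in\Psi$. This block contains $s$.

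By Property 2.1, $H$ contains a simple path for demand $k(\varphi)$ through $s$. Its length plus $\pi_s$ is at most $a(\Psi)+\ell(W(\Psi))$. ∎

**Property 4.4.** There are $\beta=O(\varepsilon^{-3}L^6)$ and $\sigma=O(\varepsilon^{-1}\Delta L^3)$ such that, for all $\ell,\pi\ge0$,
$$\sum_kd_kc_k\le\beta u\,\ell(E)+\sigma q\,\pi(S).$$

*Proof.* A direct demand can use its own paths through the node $s$ with $\bar z_s^k>\theta\ge1/2$. By Property 3.1, direct demands contribute at most $8u\,\ell(E)+2q\,\pi(S)$.

For each integer power $\tau$ of 2, let $\Phi_\tau$ be the set of crossing requests whose ends satisfy $\tau\le\kappa_{ij}<2\tau$. Let $F_\tau$ consist of the hops of $F$ with weight at least $\tau/\Lambda$. By Property 4.2(2), $F_\tau$ connects the ends of every request in $\Phi_\tau$.

A set $X$ of at least two cells contains at most $M|X|$ terminals. By (K2), the requests of $\Phi_\tau$ inside $X$ have total weight at most
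$$2\tau M|X|\le4\tau M(|X|-1).$$
By (K4), the vector $(\mu_\varphi/(4\tau M))_{\varphi\in\Phi_\tau}$ is a convex combination of acyclic sets. Averaging Property 4.3 over them gives
$$\sum_{\varphi\in\Phi_\tau}\mu_\varphi c_{k(\varphi)}=O(L^2)\Big(\sum_{\varphi\in\Phi_\tau}\mu_\varphi a_\varphi+\tau M\,\ell(F_\tau)\Big).\tag{8}$$

A hop $h$ belongs to $F_\tau$ only when $\tau\le\Lambda r_h$. Summing a geometric series and using (6),
$$\sum_\tau\tau\,\ell(F_\tau)\le2\Lambda\sum_{h\in F}r_h\ell_h=O(L^3)\,u\,\ell(E).$$
Now sum (8) over $\tau$ and use (7):
$$\sum_{\varphi\text{ crossing}}\mu_\varphi c_{k(\varphi)}=O(ML^5)\,u\,\ell(E)+O(\Delta L^3)\,q\,\pi(S).$$
By (5), the demands that are not direct contribute at most $4/\varepsilon$ times this quantity. Finally, $M=O(\varepsilon^{-2}L)$. ∎

*Proof of Theorem 1.* Compute $S$ as above. Its size is bounded by (4).

By Farkas' lemma and Property 4.4, all demands can be routed fractionally on simple paths and served on $S$, with link loads at most $\beta u$ and instance loads at most $\sigma q$. Such a routing is found in polynomial time by linear programming, with the pricing of Section 3.

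Now undo the merging. Each original demand independently draws a path and a service node from the distribution of its merged demand, as in [19]. Original amounts are at most $\min\{u,q\}$. By (K1), with probability at least $19/20$ all link loads are $O(\beta+L)u$ and all instance loads are $O(\sigma+L)q$. The total failure probability is at most $1/5$. ∎

**Remark 4.1.** Uncapacitated services are never overloaded. Service overload can also be avoided in the variant where a node may host several instances. Run the algorithm with uncapacitated services, and pack the demands served at each node by first fit. This uses at most $|S|+2\sum_kd_k/q$ instances, which is at most $3+\varepsilon$ times the optimum of that variant. The link overload is that of Theorem 1.

## 5. Necessity of the overloads

### 5.1. Link capacities

*Proof of Theorem 2.* Chlebík and Chlebíková [11], building on Trevisan [21], prove that Minimum Dominating Set in graphs of maximum degree $b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$. Fix $b$ so that this factor exceeds $2\alpha+1$, and let $r=b+1$.

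Let $J$ be such a graph, with $\nu$ nodes, none isolated, and domination number $\gamma\ge\nu/r$. We may assume that $\nu$ is large. Set
$$K=12(r+1)2^r,\qquad\delta=\frac{2^{-r-2}}r,\qquad g=\Big\lfloor\frac{\log\nu}{2\log(r^2K)}\Big\rfloor.$$

*Construction.* Replace each node $v$ of $J$ by a cloud $C_v$ of $\nu$ nodes, so that $n=\nu^2$. For each $v$, order its closed neighborhood and draw $K\nu$ independent *threads of type $v$*. A thread chooses a uniform node in each cloud of this neighborhood, independently, and joins the chosen nodes in order by a path.

Delete every thread that

- lies on a cycle with at most $g$ threads in the node–thread incidence graph, or
- has a node lying on more than $20r^2K/\delta$ other threads.

The network is the union of the remaining threads. Each of them gives a unit demand between its ends. Set $u=1$ and let services be uncapacitated.

The maximum degree is bounded by a constant. There are no parallel links and no cycles of length at most $g$, because a family of threads with an acyclic incidence graph has a forest as its union.

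*Few threads are deleted.* Each cloud is met by at most $rK\nu$ threads. Consider an incidence cycle with $p$ threads through a given thread. There are at most $r^p(rK\nu)^{p-1}$ choices for its other threads and the clouds in which consecutive threads meet. The $p$ required coincidences involve distinct independent choices, so they have probability $\nu^{-p}$.

The first rule thus deletes a given thread with probability at most
$$\sum_{p=2}^g\frac{(r^2K)^p}{\nu}\le\frac2{\sqrt\nu}.$$
By Markov's inequality, the second does so with probability at most $\delta/20$. Hence, for large $\nu$, with probability at least $9/10$ at most $\delta K\nu^2$ threads are deleted.

*Large sets contain many threads.* Fix $v$, and a subset of at least half of each cloud in its closed neighborhood. The expected number of threads of type $v$ inside these subsets, before deletion, is at least $2^{-r}K\nu$. By (K1), the number is below $2^{-r-1}K\nu$ with probability at most $2e^{-(r+1)\nu}$. There are at most $\nu2^{r\nu}$ choices of $v$ and the subsets. With probability $1-o(1)$, this happens for none of them.

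*From dominating sets to placements.* Open all clouds of a minimum dominating set and route each demand on its thread. This is feasible, so ${\rm OPT}\le\nu\gamma$.

*From placements to dominating sets.* Suppose that both events above hold. Take a solution with $|S|\le\alpha\nu\gamma$ and arc loads at most
$$\beta=\frac{\delta(g-r)}{2r}=\Theta(\log n).$$
A demand whose thread avoids $S$ must use other simple paths. Each such path, together with the thread, contains a cycle, so it has more than $g-r$ links. The network has at most $rK\nu^2$ links, each with load at most $2\beta$. Therefore at most $\delta K\nu^2$ remaining threads avoid $S$, even if demands are split. Including the deleted ones, at most $2\delta K\nu^2$ threads avoid $S$.

Let $X=\{v:|S\cap C_v|>\nu/2\}$, so that $|X|\le2\alpha\gamma$. For every $v$ not dominated by $X$, at least $2^{-r-1}K\nu$ threads of type $v$ avoid $S$. The number of such nodes is therefore at most
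$$2^{r+2}\delta\nu=\nu/r\le\gamma.$$
Adding them to $X$ gives a dominating set of size at most $(2\alpha+1)\gamma$.

An algorithm as in the statement would thus solve an NP-hard approximation problem in randomized polynomial time, which implies NP = RP. ∎

The threads are themselves a feasible routing. The lower bound therefore comes from the location decisions, and not from the difficulty of unsplittable routing.

### 5.2. Service capacities

*Proof of Theorem 3.* For some $\varepsilon_0>0$, Vertex Cover in cubic graphs is NP-hard to approximate within $1+2\varepsilon_0$ [3]. Take a cubic graph with $\nu$ nodes and minimum cover size $\tau\ge\nu/2$.

Make its nodes the leaves of a star, so that $\Delta=\nu$. Each edge of the cubic graph becomes a unit demand between two leaves. Set $u=q=3$. A vertex cover is a feasible placement, so ${\rm OPT}\le\tau$.

With service overload $\varepsilon_0\Delta/6$, the center serves at most $\varepsilon_0\nu/2\le\varepsilon_0\tau$ demands. Every other demand is served at one of its endpoints. The open leaves, together with one endpoint of each demand served at the center, form a vertex cover. A placement with at most $(1+\varepsilon_0){\rm OPT}$ instances thus gives a cover of size at most $(1+2\varepsilon_0)\tau$. ∎

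## 6. Conclusions

On symmetric networks with uniform capacities, VNF-PR$_{\rm SP}$ can be solved within $1+\varepsilon$ of the optimal number of instances, keeping all paths simple. For small fixed $\varepsilon$, and unless NP = RP, the smallest achievable worst-case overloads are

- between $\Omega(\log n)$ and $O(\log^6n)$ on links;
- between $\Omega(\Delta)$ and $O(\Delta\log^3n)$ on services.

The results are asymptotic, and the algorithm has not been tested computationally. The exact exponent of the link overload remains open. We also do not know whether the factor $\Delta$ can be removed, with one instance per node, when a larger constant factor on the number of instances is accepted.

## References

[1] B. Addis, G. Carello, M. Gao, *On a virtual network functions placement and routing problem: Some properties and a comparison of two formulations*, Networks 75 (2020).

[2] B. Addis, G. Carello, M. Gao, *On the complexity of a virtual network function placement and routing problem*, Electron. Notes Discrete Math. (2018).

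[3] P. Alimonti, V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci. 237 (2000).

[4] Z. Allybokus, N. Perrot, J. Leguay, L. Maggi, E. Gourdin, *Virtual function placement for service chaining with partial orders and anti-affinity rules*, Networks 71 (2018).

[5] K. Andreev, C. Garrod, D. Golovin, B. Maggs, A. Meyerson, *Simultaneous source location*, ACM Trans. Algorithms 6 (2009).

[6] M. Andrews, L. Zhang, *Hardness of the undirected congestion minimization problem*, SIAM J. Comput. 37 (2007).

[7] A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi, *An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem*, Oper. Res. 65 (2017).

[8] Y. Aumann, Y. Rabani, *An O(log k) approximate min-cut max-flow theorem and approximation algorithm*, SIAM J. Comput. 27 (1998).

[9] A. Benczúr, D. Karger, *Randomized approximation schemes for cuts and flows in capacitated graphs*, SIAM J. Comput. 44 (2015).

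[10] M. Charikar, Y. Naamad, J. Rexford, X. K. Zou, *Multi-commodity flow with in-network processing*, arXiv:1802.09118.

[11] M. Chlebík, J. Chlebíková, *Approximation hardness of dominating set problems in bounded degree graphs*, Inform. Comput. 206 (2008).

[12] J. Edmonds, *Matroids and the greedy algorithm*, Math. Program. 1 (1971).

[13] T. Feder, M. Vardi, *The computational structure of monotone monadic SNP and constraint satisfaction*, SIAM J. Comput. 28 (1998).

[14] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] N. Linial, E. London, Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica 15 (1995).

[16] T. Lukovszki, M. Rost, S. Schmid, *Approximate and incremental network function placement*, arXiv:1706.06496.

[17] A. Mouaci, É. Gourdin, I. Ljubić, N. Perrot, *Virtual network functions placement and routing problem: Path formulation*, IFIP Networking, 2020.

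[18] M. Parter, E. Yogev, *Low congestion cycle covers and their applications*, SODA, 2019.

[19] P. Raghavan, C. Thompson, *Randomized rounding*, Combinatorica 7 (1987).

[20] Y. Sang, B. Ji, G. Gupta, X. Du, L. Ye, *Provably efficient algorithms for joint placement and allocation of virtual network functions*, arXiv:1702.01154.

[21] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, STOC, 2001.

## Appendix A. Proof of Property 4.1

Scale the flow to value 1 and put $\eta=1/(4L)<1/4$. We first give a condition under which two nodes form a hop.

**Property A1.** Let $w$ be link capacities and $i\neq j$ two nodes. Suppose that, for every node $v\notin\{i,j\}$, the capacities admit an $i$–$j$ flow of value $\eta$ avoiding $v$. Then a hop $\{i,j\}$ of weight $\eta/4$ and load at most $w$ can be computed in polynomial time.

*Proof.* If the link $ij$ exists and has capacity at least $\eta/2$, use it as the realization. Otherwise delete it if present, and give capacity $\eta/4$ to every node other than $i,j$.

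A cut containing two nodes has capacity at least $\eta/2$. By hypothesis, so does a cut containing at most one node. Hence there is an acyclic $i$–$j$ flow of value $\eta/2$.

Multiplied by $4/\eta$, it is a flow of value 2 with unit node capacities. By integrality of flows, it is a convex combination of pairs of internally disjoint $i$–$j$ paths. Each pair forms a cycle, and this convex combination defines the hop. ∎

*Proof of Property 4.1.* Number the nodes in a topological order of the flow and decompose the flow into weighted paths. We define a recursive procedure. A call receives two nodes $a<b$ and a weighted family $f$ of increasing $a$–$b$ paths. We also write $f$ for its link loads. The first call receives the whole flow.

A node is *dominant* in a call if the paths avoiding it have total weight at most $\eta$. Both $a$ and $b$ are dominant. Let $i$ be the last dominant node with $i\le(a+b)/2$, and let $j$ be the first dominant node with $j>(a+b)/2$.

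Let $f^-$ consist of the initial parts, from $a$ to $i$, of the paths through $i$. Let $f^+$ consist of the final parts, from $j$ to $b$, of the paths through $j$. Let $f^0$ consist of what is left of each path, so that $f=f^-+f^0+f^+$ on every link.

The call outputs a hop $\{i,j\}$ within the capacities
$$w=f^0+2\eta(f^-+f^+).$$
It then recurses on $(a,i,f^-)$ if $a\ne i$, and on $(j,b,f^+)$ if $j\ne b$.

The difference $b-a$ is at least halved at each level, so the depth is at most $L$. The total weight drops by at most $\eta$ per level. Thus every call has weight at least $3/4$, and its families $f^-$ and $f^+$ have weight at least $1/2$. The hops that are output form an increasing path between the original endpoints, so there are fewer than $n$ calls.

We check the hypothesis of Property A1 for a node $v\notin\{i,j\}$.

1. Suppose that $v$ is not between $i$ and $j$. The paths through both $i$ and $j$ have weight at least $3/4-2\eta\ge\eta$. Their sections from $i$ to $j$ belong to $f^0$ and avoid $v$.
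2. Suppose that $i<v<j$. Then $v$ is not dominant, so we can choose weight $\eta$ of paths avoiding it. Their parts in $f^0$ start at $i$ or $a$, and end at $j$ or $b$. The reversed family $2\eta f^-$ can carry $\eta$ units from $i$ to $a$. The reversed family $2\eta f^+$ can carry $\eta$ units from $b$ to $j$. Both avoid $v$. Using them as needed completes an $i$–$j$ flow of value $\eta$ within $w$.

Each call therefore yields a hop of weight $\eta/4=1/(16L)$.

It remains to bound the load. The families $f^0$ of all calls sum to $g$. The families received by the calls at any one depth sum to at most $g$, so the families $f^-+f^+$ of all calls sum to at most $Lg$. The total load is at most $(1+2\eta L)g\le2g$. Scaling back by $r$ completes the proof. ∎
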